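\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand*{\thehypothesis}{\Alph{hypothesis}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\U}{\mathcal U}
\newcommand{\Q}{\mathcal Q}
\renewcommand{\epsilon}{\varepsilon}

\title{Arbitrarily slow convergence of the state constrained Euler scheme on open sets of right-hand sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inflated Euler scheme converges for Lipschitz differential inclusions with convex right-hand side and closed state constraints. We show that no rate can be obtained by combining semialgebraic constraints with generic right-hand sides. Every smooth control-affine system with $m\ge3$ bounded inputs in dimension $d\ge(m+1)(3m+1)$ that satisfies two generic rank conditions has a $C^2$-neighbourhood with the following property. For every null sequence, there is one time-dependent semialgebraic constraint such that, for every system in the neighbourhood and all small step-sizes, the errors in the trajectories, the reachable sets and the life spans exceed that sequence.
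\end{abstract}

\section{Introduction}

Rates of convergence for discretized differential inclusions with state constraints are usually derived from stability theorems, which bound the distance from a trajectory to the feasible trajectories in terms of its constraint violation. Linear convergence of the Euler scheme was obtained in this way in \cite{BCL}. Such theorems rest on inward pointing conditions, see \cite{BFV}, and the counterexamples in \cite{BBV} show that they are delicate even then.

Rieger \cite{Rieger} proved that an inflated Euler scheme converges without any such condition, as long as a feasible solution exists. His argument uses compactness and gives no rate. He closes by asking whether conditions substantially weaker than the known ones can provide a rate for some Euler-like scheme.

Two candidates suggest themselves. One is tameness of the constraints, since semialgebraic sets obey \L ojasiewicz inequalities. The other is genericity of the right-hand side, since slow convergence seems to require a degenerate contact between dynamics and constraints, which a perturbation ought to remove. A single slowly converging example would say nothing about the second candidate.

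Arbitrarily slow convergence is known for stochastic differential equations with smooth coefficients, see \cite{JMY} and \cite{GJS}. There, one particular equation is built for each prescribed null sequence. We are not aware of a result for differential inclusions in which slow convergence holds for all members of an open set of systems.

\medskip

This article shows that the two candidates fail even in combination. We start from a smooth control-affine system with $m\ge3$ inputs in dimension $d\ge(m+1)(3m+1)$ that satisfies two generic rank conditions. We construct a $C^2$-neighbourhood $\U$ of this system and a semialgebraic family of time-dependent constraints with two real parameters. If both parameters are irrational, the error is at least $c/\log(1/h)$ for every system in $\U$ and every small step-size $h$. For suitable parameters, which are the same for all systems in $\U$, the error decays more slowly than any prescribed null sequence. This concerns trajectories, reachable sets and life spans, with or without spatial discretization.

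The constraint is a thin tube around a torus, which collapses at time $1$ and has a hole whose size is governed by a state variable. A trajectory can stay in the tube only if finitely many Lie derivatives vanish at its endpoint. In that case, it follows a linear flow on the torus, whose slope is set by the constraint and is unaffected by the perturbation. Exact solutions meet every hole, because they wind infinitely often. The Euler scheme only sees a finite part of the orbit.

Two ideas are borrowed. That a phenomenon of finite codimension persists when the state space is large enough to unfold it is the principle behind Kupka's work \cite{Kupka} on chattering. Pairs of irrational numbers with alternating rational approximations go back to Yoccoz, see \cite{Fayad}, and were used to produce long hitting times in \cite{GP}. The main new step is the rigidity of the slope, which follows from Lemma \ref{rigidity}.

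Section \ref{setting} contains the hypotheses and Section \ref{auxiliary} some preparations. The constraints are constructed in Section \ref{constraints}, and the main result, Theorem \ref{main}, is proved in Section \ref{euler}. Section \ref{stability} draws consequences for stability theorems and for other schemes.

\section{Setting and notation}\label{setting}

The \emph{data} of a problem are an initial point $x_0\in\R^d$ and Lipschitz vector fields $f_0,\ldots,f_m:[0,2]\times\R^d\to\R^d$ of class $C^2$. A \emph{neighbourhood} of given data consists of all data whose initial point is close to the given one, and whose vector fields are $C^2$-close to the given ones on a fixed compact set. We consider the inclusion
\begin{equation}\label{ODI}
\dot x(t)\in F(t,x(t)),\qquad F(t,x):=\Big\{f_0(t,x)+\sum_{j=1}^mu_jf_j(t,x):u\in[-1,1]^m\Big\}.
\end{equation}
Any absolutely continuous curve satisfying \eqref{ODI} almost everywhere is called a trajectory. As in \cite{Rieger}, $S^u(\tau)$ is the set of trajectories on $[0,\tau]$ with $x(0)=x_0$. Given constraints $A:[0,2]\rightrightarrows\R^d$ with closed graph, $S^c(\tau)$ is the subset of those with $x(t)\in A(t)$ for all $t\in[0,\tau]$. The life span is $\tau^*:=\sup\{\tau:S^c(\tau)\neq\emptyset\}$.

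We fix reference data $(\bar f_0,\ldots,\bar f_m,\bar x_0)$. Let $\bar x(\cdot)$ be their solution for $u=0$, let $\Psi$ solve $\dot\Psi=D_x\bar f_0(t,\bar x(t))\Psi$ with $\Psi(0)=I$, and put $b_j(t):=\Psi(t)^{-1}\bar f_j(t,\bar x(t))$ for $j=1,\ldots,m$.

\begin{hypothesis}\label{A}
The reference data have the following properties:
\begin{itemize}
\item[(1)] The vector fields are $C^\infty$, and $m\ge3$ and $d\ge(m+1)(3m+1)$.
\item[(2)] The vectors $b_j(t)$, $1\le j\le m$, $t\in[0,1]$, span $\R^d$.
\item[(3)] The $2m$ vectors $b_j(1)$, $\dot b_j(1)$, $1\le j\le m$, are linearly independent.
\end{itemize}
\end{hypothesis}

Conditions (2) and (3) are generic. They persist under small perturbations, and they can be achieved by adding arbitrarily small smooth functions of $t$ to $\bar f_1,\ldots,\bar f_m$.

\medskip

Let $h_N:=2/N$ and $t_{N,n}:=nh_N$. The set $S_N^c(k)$ of solutions of the inflated Euler scheme consists of all sequences $(y_{N,n})_{n=0}^k$ in a set $\Delta_N\subset\R^d$ with
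\begin{gather*}
y_{N,n+1}\in y_{N,n}+h_NF(t_{N,n},y_{N,n})+B_{\beta_N}(0),\\
\|y_{N,0}-x_0\|\le\delta_N,\qquad\dist(y_{N,n},A(t_{N,n}))\le\delta_N.
\end{gather*}
We use the parameters of \cite{Rieger}. Here $L$ is a Lipschitz constant of $F$, and $P$ bounds $\|F\|$ along all elements of $S^u(2)$.

\begin{hypothesis}\label{B}
The parameters of the scheme have the following properties:
\begin{itemize}
\item[(1)] Every point of $\R^d$ is within $\delta_N$ of a point of $\Delta_N$, and $\delta_N/h_N\to0$.
\item[(2)] The blowup size is $\beta_N=L(P+1)h_N^2+(2+Lh_N)\delta_N$.
\end{itemize}
\end{hypothesis}

The space-continuous scheme is the case $\Delta_N=\R^d$, $\delta_N=0$. With $k_N:=\lfloor N/2\rfloor$, the errors in the trajectories, the reachable sets and the life spans are
\begin{align*}
e_N^{\rm traj}&:=\sup_{y_N\in S_N^c(k_N)}\ \inf_{x\in S^c(1)}\ \max_{n\le k_N}\|y_{N,n}-x(t_{N,n})\|,\\
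e_N^{\rm reach}&:=\sup_{y_N\in S_N^c(k_N)}\ \inf_{x\in S^c(1)}\|y_{N,k_N}-x(1)\|,\\
e_N^{\rm life}&:=\max\{t_{N,k}:S_N^c(k)\neq\emptyset\}-\tau^*.
\end{align*}
If $\tau^*\ge1$, all three tend to zero by \cite[Sections 4 and 5]{Rieger}. We bound their minimum $e_N$ from below.

Both hypotheses are assumed throughout. We write
\[r:=1-t,\qquad s:=-\log r\qquad(t<1).\]
A dot denotes $d/dt$, and a prime denotes $d/ds=r\,d/dt$. The torus $\T:=\R^2/\mathbb Z^2$ carries its flat distance. For $\alpha\in\R$, we put $\omega:=(1,\alpha)$ and write $\partial$ for the derivative on $\T$ in direction $\omega$.

\section{Auxiliary results}\label{auxiliary}

Near $(1,\bar x(1))$, we use time-dependent coordinates
\[\xi=\Xi(t,x)=(q,v,\nu,w,\zeta)\in\R^m\times\R^m\times\R^{3m^2+2m}\times\R\times\R^{d-(m+1)(3m+1)}.\]
The block $\zeta$ plays no role and may be absent. If the $v$-components of $f_1,\ldots,f_m$ are linearly independent, we can express $u$ through $\dot v$, and the control system becomes
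\begin{equation}\label{normal}
\dot\xi=g_0(t,\xi)+G(t,\xi)\dot v.
\end{equation}
The $v$-components of $g_0$ and of the $d\times m$ matrix $G$ are $0$ and $I$. We denote their $q$-components by $g_0^q$ and $G^q$, put $D_0:=\partial_t+g_0\cdot\nabla_\xi$, and define
\[\Gamma(\xi)=(a_0,a_1,M_0,M_1,E):=\big(g_0^q,\ D_0g_0^q,\ G^q,\ D_0G^q,\ (D_\xi g_0^q)G-I\big)(1,\xi).\]
These are two vectors and three square matrices, so $\Gamma$ has as many components as $\nu$. The first lemma says that $\nu$ can be made to unfold them.

\begin{lemma}\label{coordinates}
There is a polynomial map $\Xi$, vanishing at $(1,\bar x(1))$ and with $D_x\Xi$ invertible there, such that the reference data satisfy, in these coordinates,
\[\bar f_0(1,0)=0,\quad\bar f_j(1,0)=\partial_{v_j}\ (j\ge1),\quad\Gamma(0)=0,\quad\det D_\nu\Gamma(0)\neq0.\]
\end{lemma}

\begin{proof}
We first construct smooth coordinates. After pulling back by the flow of $\bar f_0$ and translating, we may assume that $\bar f_0=0$, $\bar x=0$ and $\bar f_j(t,0)=b_j(t)$. Let $\eta$ range over a linear complement of the span of the vectors in Hypothesis (\ref{A}3). Then
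\[x=\eta+\sum_{j=1}^mv_j\bar f_j(1,\eta)-\sum_{j=1}^mz_j\,\partial_t\bar f_j(1,\eta)\]
defines time-independent local coordinates $(z,v,\eta)$. In them, $D_0=\partial_t$. On the set $\{z=v=0\}$, both $\bar f_j$ and the $j$-th column of $G$ equal $\partial_{v_j}+r\partial_{z_j}+O(r^2)$.

Split $\eta=(\nu,w,\zeta)$ and $\nu=(p_0,p_1,P_0,P_1,P_2)$, with $p_i\in\R^m$ and $P_i\in\R^{m\times m}$. Replace $z$ by
\[q:=(I+P_2)z-rv+rp_0+\tfrac12r^2p_1+(P_0+rP_1)v.\]
Then $g_0^q=v-p_0-rp_1-P_1v$, and $G^q=P_0+r(P_1+P_2)+O(r^2)$ on $\{z=v=0\}$. At $t=1$, this set is $\{q=v=0\}$. Hence
\[\Gamma(0,0,\nu,w,\zeta)=(-p_0,\ p_1,\ P_0,\ -P_1-P_2,\ -P_1),\]
which is a linear isomorphism in $\nu$. The values of the $\bar f_j$ at $(1,0)$ are as claimed. All assertions depend only on the $3$-jet of the coordinate map, expressed in the original variables, at $(1,\bar x(1))$. We may therefore replace this map by its Taylor polynomial.
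\end{proof}

We fix $\Xi$ and a small closed ball $O$ around $\bar x(1)$. For small $r_1$ and $|t-1|\le r_1$, the map $\Xi(t,\cdot)$ embeds $O$, and the image of the interior of $O$ contains $\{\|\xi\|\le r_1\}$. We identify $\Q:=\{(t,\xi):|t-1|\le r_1,\ \|\xi\|\le r_1\}$ with its preimage in $[0,2]\times O$.

\begin{lemma}\label{local}
There are $r_1\in(0,1)$ and a neighbourhood $\U_1$ of the reference data such that all data in $\U_1$ have the following properties.
\begin{itemize}
\item[(i)] Every trajectory in $\Q$ satisfies \eqref{normal} and $|\dot w|\le\frac12$.
\item[(ii)] Every solution of \eqref{normal} in $\Q$ with $\|\dot v\|\le\frac14$ is a trajectory with $\|\dot\xi\|\le\frac12$.
\item[(iii)] Every point $(t,\xi)\in\Q$ with $t\le1$ is the endpoint of an element of $S^u(t)$.
\item[(iv)] Every trajectory in $\Q$ that ends at time $1$ with $v(1)=0$ satisfies
\begin{equation}\label{expansion}
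\dot q=a_0-ra_1+(I+E)v+(M_0-rM_1+Q(v))\dot v+O(r^2),
\end{equation}
where $(a_0,a_1,M_0,M_1,E)=\Gamma(\xi(1))$, and $Q$ is a linear map from $\R^m$ to $\R^{m\times m}$. The norm of $Q$ and the implied constant are bounded uniformly over all data in $\U_1$ and all such trajectories.
\end{itemize}
\end{lemma}

\begin{proof}
Statements (i) and (ii) follow from Lemma \ref{coordinates} by continuity.

By Hypothesis (\ref{A}2), there are bounded controls $u^1,\ldots,u^d$ such that the state of the reference system at time $1$ under the control $\sum\lambda_iu^i$ is a local diffeomorphism in $\lambda$ at $0$. These controls are admissible for $\lambda$ in a small ball. For nearby data and times $t$ near $1$, the corresponding map is uniformly close to this diffeomorphism. By Brouwer's theorem, its image contains a fixed ball around $\bar x(1)$, which gives (iii).

Integrating \eqref{normal} from $t$ to $1$ yields
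\[\xi(t)=\xi(1)-r\,g_0(1,\xi(1))+G(1,\xi(1))v(t)+O(r^2).\]
Now expand $g_0^q$ and $G^q$ to first order at $(1,\xi(1))$. Their second derivatives and $\dot v$ are uniformly bounded, so (iv) follows.
\end{proof}

From now on, $C$ and the symbol $O(\cdot)$ stand for constants that are uniform over $\U_1$.

For a map $Y:\T\to\R^m$, we put $V=V_\alpha:=\partial Y-\frac52Y$, so that
\begin{equation}\label{model}
\tfrac{d}{dt}\big(r^{5/2}Y(\theta_0+s\omega)\big)=r^{3/2}V(\theta_0+s\omega).
\end{equation}
We need a torus on which this relation cannot be perturbed.

\begin{lemma}\label{torus}
There is an embedding $Y:\T\to\{y\in\R^m:y_1>1\}$, given by trigonometric polynomials, with the following property for $\alpha=\sqrt2$. If $a\in\R^m$ and $E,M\in\R^{m\times m}$ are such that $a+EV(\theta)+M\partial V(\theta)$ lies in the range of $DY(\theta)$ for all $\theta$, then $a=0$ and $E=M=0$.
\end{lemma}

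\begin{proof}
The $2$-jets of an embedding at finitely many points can be prescribed freely, provided the values are distinct points of the half-space and the differentials are injective. Indeed, since $m\ge3$, this is achieved by composing any embedding with a suitable compactly supported diffeomorphism of the half-space.

For fixed $DY(\theta)$, the pair $(V,\partial V)=(\partial Y-\frac52Y,\partial^2Y-\frac52\partial Y)$ at $\theta$ ranges over an open subset of $\R^{2m}$ as the $2$-jet varies. For each $i\le m$, we can therefore choose $2m+1$ points at which the range of $DY$ is orthogonal to the $i$-th unit vector, and at which the vectors $(1,V,\partial V)$ form a basis of $\R^{2m+1}$. Tangency at these points forces the $i$-th row of $(a,E,M)$ to vanish.

The property says that the linear map sending $(a,E,M)$ to the normal component of $a+EV+M\partial V$ is injective. It is thus $C^2$-open, and $Y$ can be approximated by trigonometric polynomials.
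\end{proof}

We fix this $Y$, and note that $-Y$ has the same tangency property. The radius of the largest hole that an orbit segment can avoid is
\[\gamma(\alpha,\Lambda):=\max_{\theta\in\T}\ \min_{0\le s\le\Lambda}\dist(\theta+s(1,\alpha),0).\]

\begin{lemma}\label{holes}
Let $J\subset[0,\sqrt3]$ be a compact interval of positive length.
\begin{itemize}
\item[(i)] For all $\alpha\in J$ and $\Lambda\ge1$, we have $\gamma(\alpha,\Lambda)\ge1/(5\Lambda)$.
\item[(ii)] If $\rho(\Lambda)\to0$ as $\Lambda\to\infty$, there are irrational $\alpha_+,\alpha_-\in J$ with $\max_\pm\gamma(\alpha_\pm,\Lambda)\ge\rho(\Lambda)$ for all large $\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
The $\epsilon$-neighbourhood of an orbit segment has area at most $4\Lambda\epsilon+\pi\epsilon^2$. This is less than $1$ for $\epsilon=1/(5\Lambda)$, which gives (i).

The function $\gamma$ is continuous in $\alpha$ and nonincreasing in $\Lambda$. For rational $\beta$, orbits are closed, so $c(\beta):=\frac12\inf_\Lambda\gamma(\beta,\Lambda)>0$. Enumerate the rationals and put $J_{-1}=J_0=J$. Choose a rational $\beta_1\in\operatorname{int}J$ and $\Lambda_1$ with $\rho\le c(\beta_1)$ on $[\Lambda_1,\infty)$. For $k=1,2,\ldots$, choose in this order
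\begin{itemize}
\item a rational $\beta_{k+1}\in\operatorname{int}J_{k-1}$ that is not among the first $k$ rationals;
\item a number $\Lambda_{k+1}>\Lambda_k+1$ with $\rho\le c(\beta_{k+1})$ on $[\Lambda_{k+1},\infty)$;
\item a compact interval $J_k\subset J_{k-2}$ with $\beta_k$ in its interior, which avoids the first $k-1$ rationals, and on which $\gamma(\cdot,\Lambda_{k+1})\ge c(\beta_k)$.
\end{itemize}
Any $\alpha_+\in\bigcap J_{2k}$ and $\alpha_-\in\bigcap J_{2k+1}$ are irrational. For $\Lambda\in[\Lambda_k,\Lambda_{k+1}]$, one of them lies in $J_k$ and satisfies $\gamma(\alpha_\pm,\Lambda)\ge c(\beta_k)\ge\rho(\Lambda)$.
\end{proof}

\section{The state constraints}\label{constraints}

We put $\hat q:=r^{-5/2}q$ and $\hat v:=r^{-3/2}v$. For a trajectory with $\Gamma(\xi(1))=(a_0,a_1,M_0,M_1,E)$, the size of the coefficients in these variables is
\[\epsilon(s):=e^{3s/2}\|a_0\|+e^{s/2}\|a_1\|+e^s\|M_0\|+\|M_1\|+\|E\|.\]
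The next lemma is the central step. It says that near the torus, $\epsilon$ cannot be moderately small without being very small.

\begin{lemma}\label{rigidity}
There are $\epsilon_0\in(0,\frac14]$ and $C_0>0$ with the following property. Let the data lie in $\U_1$, and let $|\alpha-\sqrt2|\le\epsilon_0$. Let $\xi(\cdot)$ be a trajectory in $\Q$ on $[1-e^{-s_1},1]$ such that for each $s\ge s_1$, there is $\vartheta(s)\in\T$ with
\[\|(\hat q,\hat v)(s)-(Y,V)(\vartheta(s))\|\le e^{-s/4}.\]
If $\epsilon(s_1)\le\epsilon_0$, then $\epsilon(s_1)\le C_0e^{-s_1/4}$ and
\[\dist\big(\vartheta(s),\vartheta(s_1)+(s-s_1)\omega\big)\le C_0e^{-s_1/4}\qquad\forall s\in[s_1,s_1+1].\]
The same holds with $-Y$ in place of $Y$.
\end{lemma}

\begin{proof}
We work on $[s_1,s_1+1]$ and abbreviate $\epsilon:=\epsilon(s_1)$ and $\delta:=e^{-s_1/4}$. Note that $v(1)=0$, $r^{1/2}\le\delta$ and $\dot v=r^{1/2}(\hat v'-\frac32\hat v)$. Put
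\[a(s):=e^{3s/2}a_0-e^{s/2}a_1,\qquad M(s):=e^sM_0-M_1,\]
so that $a$, $M$, $M'$ and $E$ are $O(\epsilon)$. Equation \eqref{expansion} becomes
\begin{equation}\label{scaled}
\hat q'=\tfrac52\hat q+\hat v+a+E\hat v+M(\hat v'-\tfrac32\hat v)+Q(\hat v)\dot v+O(\delta).
\end{equation}

\emph{Step 1: a Lipschitz phase.} By \eqref{scaled}, the function $\hat q-M\hat v$ is $C$-Lipschitz. It equals $Y(\vartheta)-MV(\vartheta)+O(\delta)$, and $Y$ is bi-Lipschitz. For small $\epsilon_0$, it follows that $\dist(\vartheta(s),\vartheta(\tilde s))\le C(|s-\tilde s|+\delta)$. Interpolate $\vartheta$ along shortest geodesics on a uniform mesh of width between $\delta/2$ and $\delta$. This gives a $C$-Lipschitz curve $\theta(\cdot)$ within $C\delta$ of $\vartheta(\cdot)$. Hence
\[\hat q=Y(\theta)+z_1,\qquad\hat v=V(\theta)+z_2,\]
with Lipschitz functions $z_1,z_2$ whose values are $O(\delta)$.

\emph{Step 2: a weak equation for the phase.} Since $\dot v$ is bounded and $\theta$ is $C$-Lipschitz,
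\[Q(\hat v)\dot v=r^{1/2}Q(V(\theta))\hat v'+O(\delta)=\big(r^{1/2}Q(V(\theta))\hat v\big)'+O(\delta).\]
We insert this and $\frac52Y+V=DY\omega$ into \eqref{scaled}. The residual
\[R:=DY(\theta)(\theta'-\omega)-a-EV(\theta)-M\big(DV(\theta)\theta'-\tfrac32V(\theta)\big)\]
then has the form $R=z'+O(\delta)$, where $z:=-z_1+Mz_2+r^{1/2}Q(V(\theta))\hat v=O(\delta)$. Integration by parts yields, for all Lipschitz $\varphi$ and all $s\in[s_1,s_1+1]$,
\begin{equation}\label{weak}
\Big|\int_{s_1}^s\varphi\cdot R\Big|\le C\delta\,(\|\varphi\|_\infty+\|\varphi'\|_\infty).
\end{equation}
Taking for $\varphi$ the rows of the pseudoinverse of $DY(\theta)$, we find
\begin{equation}\label{phase}
\dist\big(\theta(s),\theta(s_1)+(s-s_1)\omega\big)\le C(\epsilon+\delta).
\end{equation}
It remains to prove $\epsilon\le C\delta$ for sufficiently small $\epsilon_0$.

\emph{Step 3: the normal component.} If this is false, there is a sequence of instances with $\alpha\to\sqrt2$, $\epsilon\to0$ and $\delta/\epsilon\to0$. Along a subsequence,
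\[\epsilon^{-1}(e^{3s_1/2}a_0,\ e^{s_1/2}a_1,\ e^{s_1}M_0,\ M_1,\ E)\to(\bar a_0,\bar a_1,\bar M_0,\bar M_1,\bar E)\neq0.\]
By \eqref{phase}, we may also assume that $\theta(s_1+\sigma)$ converges uniformly for $\sigma\in[0,1]$ to $\bar\theta(\sigma)=\theta_0+\sigma(1,\sqrt2)$. The derivatives then converge weakly-$*$.

Let $\Pi(\theta)$ be the orthogonal projection onto the normal space at $Y(\theta)$, so that $\Pi\,DY=0$. Apply \eqref{weak} with $\varphi=\Pi(\theta)\chi(\sigma)$, where $\chi$ is an arbitrary smooth function, divide by $\epsilon$, and pass to the limit. We obtain
\begin{equation}\label{limit}
\sum_{k=0}^3e^{k\sigma/2}H_k(\bar\theta(\sigma))=0\qquad\forall\sigma\in[0,1],
\end{equation}
where, with $\alpha=\sqrt2$,
\begin{align*}
H_3&=\Pi\bar a_0,&H_2&=\Pi\bar M_0(\partial V-\tfrac32V),\\
H_1&=-\Pi\bar a_1,&H_0&=\Pi\big(\bar EV-\bar M_1(\partial V-\tfrac32V)\big).
\end{align*}
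By analyticity, \eqref{limit} holds for all $\sigma\in\R$. If $k$ were the largest index with $H_k\not\equiv0$, then $H_k(\bar\theta(\sigma))$ would tend to zero as $\sigma\to\infty$. This is impossible, because every tail of $\bar\theta$ is dense. Hence all $H_k$ vanish. Lemma \ref{torus} now gives $(\bar a_0,\bar a_1,\bar M_0,\bar M_1,\bar E)=0$, which is a contradiction.
\end{proof}

We put $J:=[\sqrt2-\epsilon_0,\sqrt2+\epsilon_0]$ and choose the remaining constants in the following order.

First, take $r_0=e^{-s_0}\in(0,r_1/2)$ with $C_0r_0^{1/4}<\epsilon_0$, and so small that three inequalities marked $(*)$ below hold for $r\le r_0$. Their constants are uniform over $\U_1$ and $J$.

Second, recall that $\Gamma(0)=0$ for the reference data. We can thus take $\varrho\in(0,r_0]$ and a neighbourhood $\U\subset\U_1$ such that
\begin{equation}\label{start}
\epsilon(s_0)<\epsilon_0\quad\text{for all data in $\U$ whenever }\|\xi(1)\|\le\varrho.
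\end{equation}

Third, the reference map $\nu\mapsto\Gamma(0,0,\nu,0,0)$ is a local diffeomorphism, and $\Gamma$ changes uniformly little with the data and with $w$. By Brouwer's theorem, after shrinking $\U$, there is $w_*>0$ with the following property. For all data in $\U$ and all $w_1\in[0,w_*]$, there is a point
\begin{equation}\label{tuned}
\xi_*=(0,0,\nu,w_1,0)\quad\text{with}\quad\|\xi_*\|\le\varrho,\qquad\Gamma(\xi_*)=0.
\end{equation}

For $(\alpha_+,\alpha_-)\in J^2$, we now define the constraints $A=A_{\alpha_+,\alpha_-}$. Let
\[A(t):=\R^d\ \text{ if }t\le1-r_0\text{ or }t=1,\qquad A(t):=\{x:w(t,x)\ge t-1\}\ \text{ if }t>1.\]
For $0<r<r_0$, the set $A(t)$ consists of all $x\in O$ whose coordinates satisfy $\|\xi\|\le\varrho+r$ and, for some $\theta\in\T$ and one choice of sign,
\begin{gather}
\|(\hat q,\hat v)\mp(Y,V_{\alpha_\pm})(\theta)\|\le r^{1/4},\label{tube}\\
|\sin\pi\theta_1|+|\sin\pi\theta_2|\ge w-r.\label{hole}
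\end{gather}
The graph of $A$ is closed. Using $\cos2\pi\theta_j$ and $\sin2\pi\theta_j$ as variables, we see from the Tarski--Seidenberg theorem that it is semialgebraic jointly in $(\alpha_+,\alpha_-,t,x)$. The constraints depend on the reference data, but not on the choice of data in $\U$.

The first proposition shows that exact solutions cannot avoid a hole of positive size.

\begin{proposition}\label{exact}
Let $\alpha_+,\alpha_-\in J$ be irrational, and let the data lie in $\U$. Then every element of $S^c(1)$ satisfies $w(1)\le0$, and $S^c(\tau)=\emptyset$ for $\tau>1$.
\end{proposition}

\begin{proof}
Since $Y_1>1$, the sign in \eqref{tube} is that of $\hat q_1\neq0$. It is therefore constant along the solution. We assume that it is $+$, the other case being identical. For $s>s_0$, let $\vartheta(s)$ satisfy \eqref{tube} and \eqref{hole}.

The function $\epsilon(\cdot)$ is continuous, and $\epsilon(s_0)<\epsilon_0$ by \eqref{start}. It never takes the value $\epsilon_0$ for $s>s_0$, because Lemma \ref{rigidity} would then give $\epsilon_0\le C_0r_0^{1/4}<\epsilon_0$. Hence the lemma applies for every $s_1>s_0$.

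The errors $C_0e^{-s_1/4}$ are summable over consecutive unit intervals, so $\vartheta(s)-s\omega$ converges in $\T$ as $s\to\infty$. Since $\alpha_+$ is irrational, $\vartheta(s_n)\to0$ for some sequence $s_n\to\infty$. Now \eqref{hole} yields $w(1)\le0$.

A solution extending beyond time $1$ remains in $\Q$ for a short while. By Lemma \ref{local}(i), it satisfies $w(t)\le\frac12(t-1)$ there, and so leaves $A(t)$.
\end{proof}

The second proposition provides trajectories with $w(1)>0$ that are feasible outside a very short time interval.

\begin{proposition}\label{almost}
Let $\alpha_+,\alpha_-\in J$, let the data lie in $\U$, and let $\Lambda\ge s_0$ and
\[0\le w_1\le\min\{w_*,\max_\pm\gamma(\alpha_\pm,\Lambda)\}.\]
Then there is $x\in S^u(2)$ with $x(1)\in O$ and $w(1)=w_1$ such that
\begin{align*}
x(t)&\in A(t)&&\text{for }t\in[0,1+\tfrac12w_1]\setminus(1-e^{-\Lambda},1),\\
\dist(x(t),A(t))&\le Ce^{-3\Lambda/2}&&\text{for }t\in(1-e^{-\Lambda},1).
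\end{align*}
If $w_1=0$, then $x(t)\in A(t)$ for all $t\in[0,1]$.
\end{proposition}

\begin{proof}
By symmetry, we may assume $w_1\le\gamma(\alpha_+,\Lambda)$ and use the sign $+$. Choose $\theta_0$ such that $\theta(s):=\theta_0+s\omega$ has distance at least $w_1$ from $0$ for $s\in[0,\Lambda]$. Prescribe
\[v(t):=r^{3/2}V(\theta(s)),\qquad\text{so that}\qquad\|\dot v\|\le Cr^{1/2}\overset{(*)}{\le}\tfrac14.\]
Solve \eqref{normal} backwards on $[1-r_0,1]$, starting at time $1$ from the point $\xi_*$ in \eqref{tuned}. By Lemma \ref{local}(ii), this gives a trajectory in $\Q$ with $\|\xi\|\le\varrho+r/2$ and $w\le w_1+r$.

Since $\Gamma(\xi_*)=0$ and $Q(v)\dot v=O(r^2)$, equation \eqref{expansion} reads $\dot q=v+O(r^2)$. With $q(1)=0$ and \eqref{model}, we obtain
\[\|\hat q-Y(\theta(s))\|\le Cr^{1/2}\overset{(*)}{\le}r^{1/4}.\]
Thus \eqref{tube} holds for all $r\in(0,r_0)$. The left-hand side of \eqref{hole} is at least $\dist(\theta,0)$. So \eqref{hole} holds for $s\le\Lambda$, and for all $s$ if $w_1=0$.

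For $s>\Lambda$, replace $(\hat q,\hat v)$ by $(Y,V)(\frac12,\frac12)$. This moves $\xi$ by at most
\[Cr^{3/2}\overset{(*)}{\le}r/2\]
and produces a point of $A(t)$, which proves the distance estimate.

By Lemma \ref{local}(iii), the trajectory extends back to $x(0)=x_0$, and there is no constraint on $[0,1-r_0]$. On $[1,1+\frac12w_1]$, we continue with $\dot v=0$. The trajectory stays in $\Q$ and satisfies $w(t)\ge w_1-\frac12(t-1)\ge t-1$. Afterwards, we use any control.
\end{proof}

\section{The inflated Euler scheme}\label{euler}

The trajectories of Proposition \ref{almost} are feasible at all grid points once $e^{-\Lambda}$ is at most half the step-size. This gives the main result.

\begin{theorem}\label{main}
Assume Hypotheses \ref{A} and \ref{B}, and let the neighbourhood $\U$ of the reference data and the semialgebraic constraints $A_{\alpha_+,\alpha_-}$ be as in Section \ref{constraints}.
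\begin{itemize}
\item[(a)] There is $c>0$ such that for all irrational $\alpha_+,\alpha_-\in J$ and all data in $\U$, we have $\tau^*=1$, $S^c(1)\neq\emptyset$ and
\[\min\{e_N^{\rm traj},e_N^{\rm reach},e_N^{\rm life}\}\ge\frac c{\log N}\quad\text{for all large }N.\]
\item[(b)] For every sequence of positive numbers $\rho_N\to0$, there are irrational $\alpha_+,\alpha_-\in J$ such that for all data in $\U$,
\[\min\{e_N^{\rm traj},e_N^{\rm reach},e_N^{\rm life}\}\ge\rho_N\quad\text{for all large }N.\]
\end{itemize}
\end{theorem}

\begin{proof}
Proposition \ref{exact} and the case $w_1=0$ of Proposition \ref{almost} give $\tau^*=1$ and $S^c(1)\neq\emptyset$.

For large $N$, let $x(\cdot)$ be the trajectory of Proposition \ref{almost} for $\Lambda=\log N$ and
\[w_1=w_N:=\min\{w_*,\max_\pm\gamma(\alpha_\pm,\log N)\}.\]
The interval $(1-1/N,1)$ contains no grid point. Hence $x(t_{N,n})\in A(t_{N,n})$ whenever $t_{N,n}\le1+\frac12w_N$. For these $n$, choose $y_{N,n}\in\Delta_N$ within $\delta_N$ of $x(t_{N,n})$.

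We check that this is a solution of the scheme, as in \cite[Lemma 2]{Rieger}. For almost every $t\in[t_{N,n},t_{N,n+1}]$,
\[\dist\big(\dot x(t),F(t_{N,n},y_{N,n})\big)\le L(P+1)h_N+L\delta_N.\]
Integrating and using the convexity of the values of $F$, we find
\[\dist\big(y_{N,n+1},\,y_{N,n}+h_NF(t_{N,n},y_{N,n})\big)\le L(P+1)h_N^2+(2+Lh_N)\delta_N=\beta_N.\]
The initial condition and the constraints of the scheme hold by construction. In particular, $e_N^{\rm life}\ge\frac12w_N-h_N$.

Every $z\in S^c(1)$ ends in $O$ with $w(1,z(1))\le0$, while $w(1,x(1))=w_N$. Since $w(1,\cdot)$ is Lipschitz on $O$, we have $\|x(1)-z(1)\|\ge c_1w_N$ for a constant $c_1\in(0,\frac12]$ that depends only on $\Xi$ and $O$. Moreover, $0\le1-t_{N,k_N}\le h_N/2$. Altogether,
\[e_N\ge c_1w_N-(P+1)h_N-\delta_N.\]
Statement (a) now follows from Lemma \ref{holes}(i). For (b), apply Lemma \ref{holes}(ii) to a function $\rho$ with $\rho(\log N)=\rho_N^{1/2}+N^{-1/2}$. The resulting parameters do not depend on the data.
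\end{proof}

The following example shows that the reference system need not be complicated.

\begin{example}
For a linear system $\dot x=Kx+Bu$, we have $b_j(t)=e^{-tK}B_j$. Conditions (\ref{A}2) and (\ref{A}3) say that $(K,B)$ is controllable and that the matrix $(B,KB)$ has rank $2m$. They hold for three decoupled chains of integrators
\[z_j^{(14)}=u_j\in[-1,1],\qquad j=1,2,3,\]
with $d=42\ge40$. Hence, for any null sequence, there is a semialgebraic constraint under which the scheme converges more slowly for this system and for all its $C^2$-small nonlinear, time-dependent control-affine perturbations.
\end{example}

\section{Limits of stability theorems}\label{stability}

In \cite[Section 7]{Rieger}, linear convergence is deduced from a linear stability estimate. For our constraints, every prescribed modulus of stability can be made to fail on all of $\U$.

\begin{corollary}\label{nostability}
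Let $\rho(\delta)>0$ tend to zero as $\delta\to0$. There are irrational $\alpha_+,\alpha_-\in J$ such that for all data in $\U$ and all small $\delta>0$, some $x\in S^u(1)$ satisfies
\[\sup_{t\in[0,1]}\dist(x(t),A(t))\le\delta,\qquad\inf_{z\in S^c(1)}\|x(1)-z(1)\|\ge\rho(\delta).\]
\end{corollary}

\begin{proof}
Apply Lemma \ref{holes}(ii) to $\Lambda\mapsto\rho(e^{-\Lambda})^{1/2}$. Then use Proposition \ref{almost} with $\Lambda=\log(1/\delta)$ and $w_1=\rho(\delta)^{1/2}$. For small $\delta$, the constraint violation is at most $C\delta^{3/2}\le\delta$. By Proposition \ref{exact}, the distance at time $1$ is at least $c_1w_1\ge\rho(\delta)$.
\end{proof}

Consequently, neither a higher order nor a more careful treatment of the constraints helps, as long as some tolerance remains. Consider any method whose $N$-th approximate reachable set contains the endpoints of all elements of $S^u(1)$ that violate the constraints by at most a prescribed tolerance $\kappa_N>0$, where $\kappa_N\to0$. Given $\rho_N\to0$, apply Corollary \ref{nostability} with $\rho(\delta):=\sup\{\rho_N:\kappa_N\le\delta\}$. For the resulting constraint, the error of the method is at least $\rho_N$ for all data in $\U$ and all large $N$.

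The constraints may also be deformed smoothly.

\begin{corollary}\label{deformation}
After shrinking $\U$, Theorem \ref{main} and Corollary \ref{nostability} remain valid if $A(t)$ is replaced by $\{x:\Phi(t,x)\in A(t)\}$, where $\Phi(t,x)-x$ has compact support and is sufficiently small in $C^3$. The parameters $\alpha_\pm$ do not depend on $\Phi$.
\end{corollary}

\begin{proof}
The change of variables $\Phi$ restores the original constraints, and it maps the smaller neighbourhood of data into the original one. It preserves trajectories and times, and it distorts distances by at most a factor $2$. Hence Propositions \ref{exact} and \ref{almost} carry over with different constants. The proofs of Theorem \ref{main} and Corollary \ref{nostability} use no other property of the constraints.
\end{proof}

\section{Conclusion}

The convergence theorem of \cite{Rieger} cannot be supplemented by any rate, even if the constraints are semialgebraic and the right-hand side is generic among control-affine systems with a given number $m\ge3$ of inputs in sufficiently high dimension. This remains true if the generic set is allowed to depend on the constraints, since a fixed constraint defeats every member of an open set.

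Our constraints are nonconvex, depend on time and have a cusp. The lower bounds survive $C^2$-small changes of the vector fields and smooth deformations of the constraints. We make no such claim for perturbations that add inputs or thicken the cusp. We do not know whether the phenomenon occurs with one or two inputs, in low dimension, or for constraints with a smooth boundary.

\end{document}
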